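# Polynomial Shortlists for Σ- and V-Optimality on Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active learning on a Gaussian random field (GRF) often picks $k$ nodes to minimize the sum (Σ-optimality) or the trace (V-optimality) of the predictive covariance. Greedy selection obtains a $1-1/e$ share of the best risk reduction, but the risk it leaves can exceed the optimum by any factor.

We ask how many nodes a learner must keep under consideration in order to lose almost nothing. On every weighted graph, one can find in polynomial time a *shortlist* of $\mathrm{poly}(k/\varepsilon)$ nodes containing at most $k$ queries whose risk is within a factor $1+\varepsilon$ of the optimum. Its length does not depend on the number of nodes $N$ or on the edge weights. Searching it gives an approximation scheme with running time $\mathrm{poly}(N)+(k/\varepsilon)^{O(k)}$, and the exponent $O(k)$ is optimal under the Exponential Time Hypothesis. A variant handles the largest predictive variance and the largest eigenvalue. Unless FPT = W[1], no such scheme exists for Σ-optimality under general Gaussian priors.

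## 1 Introduction

Citation networks, social networks and nearest-neighbor graphs can have millions of nodes, while an expert may have time to label only a few. The GRF model (Zhu et al., 2003) spreads those few labels along the edges and reports a covariance matrix for what remains unknown. This matrix depends on where the labels were taken and not on their values, so choosing queries is a combinatorial problem about the graph.

Ma, Garnett and Schneider (2013), and the extended report of Ma (n.d.), observe that the predictive covariance has no negative entries. They use this to prove that Σ- and V-optimality have diminishing returns, which places both problems in the same class as maximum coverage. For coverage, $1-1/e$ is a barrier even when the budget is small: under the Gap Exponential Time Hypothesis, no algorithm with running time $f(k)N^{o(k)}$ achieves a better constant (Manurangsi, 2020). We show that the same nonnegativity makes GRFs much easier than coverage.

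### 1.1 Problem Being Solved

In discussing its experiments, Ma's report notes that it is unclear which properties a subsample of a network should retain. For active learning, a natural property is that the subsample still contains an almost optimal query set. We ask whether such a subsample can be found efficiently, with a size that depends only on the budget and the accuracy. Existence is trivial, since the optimal set qualifies, but finding that set is NP-hard.

### 1.2 Main Contributions and Related Work

We construct such shortlists and derive approximation schemes from them. To our knowledge, these are the first $(1+\varepsilon)$-approximations for these risks that apply to all graphs, respect the budget, and run in time $f(k,\varepsilon)\,\mathrm{poly}(N)$.

#### 1.2.1 Shortlists for Σ- and V-Optimality

The two criteria come from Garnett et al. (2012) and Ji & Han (2012). Their greedy analysis, based on Nemhauser et al. (1978), has been extended to noisy labels (Chen & Wei, 2018), fast implementations (Li et al., 2019; Fornace & Lindsey, 2024) and signed graphs (Jain et al., 2026). At a fixed budget these results control the risk *removed*. Mussmann (2026) gives an instance-dependent ratio for the risk that greedy selection *leaves* in linear regression.

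The closest result is the approximation scheme of Mahalanabis & Štefankovič (2012) for V-optimality. It is polynomial in $k$ but requires bounded treewidth. Theorem 1 needs no assumption on the graph, and Theorem 8 shows that superpolynomial dependence on $k$ is then unavoidable. Theorem 2 raises the $1-1/e$ guarantee for Σ-optimality to $1-\varepsilon$.

A shortlist is a lossy kernel in the spirit of Lokshtanov et al. (2017). Sorting nodes by their relation to a small core and keeping a few of each kind is a familiar plan for sparse graphs (Drange et al., 2016). Here it works on dense graphs too.

#### 1.2.2 Worst-Case Criteria

Theorem 3 treats maxima of weighted risks, which need not have diminishing returns. One example is maximizing the smallest eigenvalue of a grounded Laplacian, for which Wang et al. (2021) give hardness results and heuristics. Our search is guided by violated constraints, an idea used for clustering by Abbasi et al. (2023).

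#### 1.2.3 GRFs Have Few Types of Nodes

An $m$-dimensional ball contains exponentially many well-separated points. We show that the standardized nodes of a GRF, projected onto any $m$-dimensional subspace, supply only $O(m)$ of them (Lemma 4). We also show that any group of nodes has a few members that are almost as uncorrelated with any nonnegative combination of nodes as the best member is (Lemma 5).

The procedure in Lemma 5 is the classical minimum-norm-point iteration (Wolfe, 1976; Gärtner & Jaggi, 2009). What is new is the guarantee it has on a GRF. Our initialization borrows from forward–backward selection (Zhang, 2011) and backward elimination (Avron & Boutsidis, 2013).

## 2 Approach: Learning Model & Active Learning Objectives

Let $\boldsymbol v$ be a set of $N$ nodes and let $y\sim\mathcal N(0,L^{-1})$. We assume that $L$ is a *Stieltjes* matrix: positive definite, with nonpositive off-diagonal entries. This covers $L=\beta(L_G+\delta I)$ for a graph Laplacian $L_G$ and $\beta,\delta>0$.

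We give linear combinations of the $y_v$ the covariance inner product. For a query set $S$, let $P_S$ be the orthogonal projection onto $\mathrm{span}\{y_s:s\in S\}$, and let $Q_S=I-P_S$. Projections act coordinatewise on random vectors. The harmonic predictor is
$$P_Sy=\sum_{s\in S}h_{S,s}\,y_s,\qquad h_{S,s}\in\mathbb R^N.$$
The predictive covariance $C_S=\mathrm{Cov}(Q_Sy)$ is the inverse of the principal submatrix $L_{(\boldsymbol v-S)}$, padded with zeros.

### 2.1 Objective 1: Weighted Risk Minimization

A *weight matrix* $W$ is positive semidefinite and entrywise nonnegative. Its risk is
$$R_W(S)=\operatorname{tr}(WC_S).\tag{2.1}$$
The choices $W=\mathbf 1\mathbf 1^\top$ and $W=I$ give $R_\Sigma$ and $R_V$.

### 2.2 Objective 2: Worst-Case Risk Minimization

For a compact family $\mathcal W$ of weight matrices, put
$$R(S)=\max_{W\in\mathcal W}R_W(S).\tag{2.2}$$
We assume an oracle that, given a positive semidefinite and entrywise nonnegative $C$, returns a $W\in\mathcal W$ maximizing $\operatorname{tr}(WC)$.

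Examples are the largest predictive variance and the worst survey risk over a list of subpopulations. The Schatten $p$-norm for integer $p$ is another, with maximizer proportional to $C^{p-1}$. For $p\ge\varepsilon^{-1}\ln N$ it is within a factor $e^{\varepsilon}$ of the largest eigenvalue.

Throughout, $1\le k<N$ and $0<\varepsilon\le 1/2$. For the risk $R$ under discussion, $R_*=\min_{|S|\le k}R(S)$. Running times count arithmetic operations, comparisons and square roots.

**Remark:** Theorems 1 and 3 also cover a connected graph with $\delta=0$. Replace $L$ by $L+\delta' I$ with $\delta'=\varepsilon/\max_v\operatorname{tr}L_{(\boldsymbol v-\{v\})}^{-1}$. This changes the risk of every nonempty set by a factor of at most $1+\varepsilon$.

## 3 Methods

We first choose a small core of nodes, which is used only in the computation and is not queried. We then group all nodes by how the core predicts them, and keep a few from each group. Proofs are in the appendix.

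### 3.1 Algorithm for Building the Shortlist

A *cheapest deletion* removes the node that raises the risk least. A *best addition* adds the node that lowers it most.

**Algorithm 1** Shortlist for $R=R_W$. Put $\tau=\varepsilon/100$.

1. Start with $T=\boldsymbol v$. While $|T|>20k$, make two cheapest deletions and one best addition. Call the result $T_0$.
2. Make cheapest deletions from a copy of $T_0$ until a set $S_0$ of $k$ nodes remains. If $R(S_0)=0$, return $S_0$.
3. Starting from $T=T_0$, add a node as long as one lowers the risk by more than $\tau^2R(T_0)/k$. Put $m=|T|$ and $\eta=\tau/(k(m+2)^2)$.
4. For each integer $0\le i\le 1+19k\log_2(81k)$, put $r=2^{1-i}R(S_0)$ and do the following.
   - Let $D$ be diagonal, with $D_{tt}=h_{T,t}^\top Wh_{T,t}/r$ on $T$ and zero elsewhere. Define $\|a^\top y\|_D^2=a^\top(L+D)^{-1}a$.
   - For each node put
   $$u_v=y_v/\|y_v\|_D,\qquad p_v=P_Tu_v,\qquad \xi_v=Q_Tu_v.\tag{3.1}$$
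   - Take a maximal set of points $p_v$ at pairwise $D$-distance greater than $\eta/2$, and assign each node to the nearest one. Split these groups into *cells* by placing $\|\xi_v\|^2\in[0,1]$ in intervals of length $\eta$.
   - Keep the representatives of each cell given by Lemma 5.
5. Return all kept nodes.

### 3.2 Theoretical Guarantees

**Theorem 1** (Shortlist for the risk). *For every Stieltjes $L$ and weight matrix $W$, Algorithm 1 runs in $\mathrm{poly}(N)$ time and returns $O(k^{27}\varepsilon^{-42})$ nodes. Some set $X$ of at most $k$ of them satisfies*
$$R_W(X)\le(1+\varepsilon)R_*.$$

**Theorem 2** (Shortlist for the risk reduction). *Let $R_\Delta(S)=R_\Sigma(\emptyset)-R_\Sigma(S)$. In $\mathrm{poly}(N)$ time one can find $O((k/\varepsilon)^5)$ nodes such that some set $X$ of at most $k$ of them satisfies*
$$R_\Delta(X)\ge(1-\varepsilon)\max_{|S|\le k}R_\Delta(S).$$

**Theorem 3** (Worst-case risks). *For every risk (2.2), a set $X$ with $|X|\le k$ and $R(X)\le(1+\varepsilon)R_*$ can be found with $2^{\mathrm{poly}(k/\varepsilon)}\mathrm{poly}(N)$ operations and oracle calls.*

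All three algorithms are deterministic. The shortlists are small because of two properties of the model.

**Lemma 4** (Few types). *Let $u_1,\dots,u_q$ be centered unit-variance Gaussian variables with a Stieltjes precision matrix. Let $\Pi$ be an orthogonal projection of rank $m$, and let $0<\theta\le1$. If $\|\Pi u_i-\Pi u_j\|>\theta$ for all $i\ne j$, then $q\le1+24m/\theta^3$.*

**Lemma 5** (Few representatives). *Fix $T\subseteq\boldsymbol v$ and $0<\eta<1$. For each node let $\xi_v$ be a positive multiple of $Q_Ty_v$ with $\|\xi_v\|\le1$. Given a nonempty $E\subseteq\boldsymbol v$, one can find in $\mathrm{poly}(N)$ time a set $E'\subseteq E$ of at most $1+\eta^{-4}$ nodes such that*
$$\min_{x\in E'}\langle\xi_x,z\rangle\le\min_{o\in E}\langle\xi_o,z\rangle+\eta\|z\|$$
*for every nonnegative combination $z$ of the $\xi_v$, $v\in\boldsymbol v$.*

### 3.3 Corollary on Subsampling a Graph

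Marginalizing a GRF onto a subset gives another GRF, known as its Kron reduction (Dörfler & Bullo, 2013). The rest of the graph can therefore be discarded.

**Corollary 6.** *Let $B$ be either shortlist and let $H$ have columns $h_{B,b}$, $b\in B$. For $S\subseteq B$, the risk $R_W(S)$ equals $R_W(B)$ plus the risk of $S$ in the marginal GRF on $B$ with weight matrix $H^\top WH$. Hence the sets $X$ in Theorems 1 and 2 can be found in time $\mathrm{poly}(N)+(k/\varepsilon)^{O(k)}$.*

## 4 Analysis

### 4.1 Comparing With Greedy Selection

**Observation 7.** *For Σ- and V-optimality with $k=3$, the greedy risk can be an arbitrarily large multiple of $R_*$.*

Take $\delta=0$ and join a center by unit edges to three clusters of $M$ nodes, whose internal weights tend to infinity. Querying the center leaves V-risk $3M$, while querying a cluster leaves $4M+1$. Greedy selection therefore starts at the center, misses one cluster, and ends with risk $M$. One query in each cluster leaves $1/3$. For Σ-optimality the corresponding numbers are $3M^2$, $(2M+1)^2+2M^2$, $M^2$ and $1/3$.

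### 4.2 What Cannot Be Improved

**Theorem 8.**

1. *Unless P = NP, there is an $\varepsilon>0$ such that neither $R_\Sigma$ nor $R_V$ can be minimized within $1+\varepsilon$ on GRFs in time $\mathrm{poly}(N,k)$.*
2. *Under the Exponential Time Hypothesis, neither has a $(1+\varepsilon)$-approximation scheme on GRFs with running time $f(k)(N/\varepsilon)^{o(k)}$.*
3. *For general Gaussian priors, $R_\Sigma$ has no constant-factor approximation in time $f(k)\,\mathrm{poly}(N)$ unless FPT = W[1].*

## 5 Limitations

The exponents in Theorem 1 are far too large for Algorithm 1 to be practical as stated, and we report no experiments. The guarantees concern covariance-based risks and not the 0/1 loss. Theorem 2 is proved only for Σ-optimality. Theorem 3 gives an approximation scheme but no polynomial shortlist.

## 6 Conclusion & Future Work

On a GRF, a learner with $k$ labels can efficiently discard all but $\mathrm{poly}(k/\varepsilon)$ nodes at the cost of a factor $1+\varepsilon$ in its Σ- or V-risk. This is a consequence of nonnegative conditional covariances that submodularity alone does not capture. It remains to determine the best shortlist length, and whether the eigenvalue criterion also has polynomial shortlists.

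## References

Abbasi, F., et al. Parameterized approximation schemes for clustering with general norm objectives. *FOCS*, 2023.

Alimonti, P. and Kann, V. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

Atamtürk, A. and Gómez, A. Strong formulations for quadratic optimization with M-matrices and indicator variables. *Mathematical Programming*, 170, 2018.

Avron, H. and Boutsidis, C. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 34, 2013.

Chandrasekaran, R. A special case of the complementary pivot problem. *Opsearch*, 7, 1970.

Chen, P.-Y. and Wei, D. On the supermodularity of active graph-based semi-supervised learning with Stieltjes matrix regularization. *ICASSP*, 2018.

Cygan, M., et al. *Parameterized Algorithms*. Springer, 2015.

Dörfler, F. and Bullo, F. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits and Systems I*, 60, 2013.

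Downey, R. and Fellows, M. Fixed-parameter tractability and completeness II. *Theoretical Computer Science*, 141, 1995.

Drange, P. G., et al. Kernelization and sparseness: the case of dominating set. *STACS*, 2016.

Fornace, M. and Lindsey, M. Column and row subset selection using nuclear scores. arXiv:2407.01698, 2024.

Garnett, R., Krishnamurthy, Y., Xiong, X., Schneider, J., and Mann, R. Bayesian optimal active search and surveying. *ICML*, 2012.

Gärtner, B. and Jaggi, M. Coresets for polytope distance. *SoCG*, 2009.

Jain, S., Seth, A., and Tomar, Y. Signed precision graphs and diminishing returns of Gaussian measurements. arXiv:2612.10331, 2026.

Ji, M. and Han, J. A variance minimization criterion to active learning on graphs. *AISTATS*, 2012.

Li, H., Peng, R., Shan, L., Yi, Y., and Zhang, Z. Current flow group closeness centrality for complex networks. *WWW*, 2019.

Lokshtanov, D., Panolan, F., Ramanujan, M. S., and Saurabh, S. Lossy kernelization. *STOC*, 2017.

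Ma, Y. *Data Analysis Project: Σ-Optimality for Active Learning on Gaussian Random Fields*. Carnegie Mellon University, n.d.

Ma, Y., Garnett, R., and Schneider, J. Σ-optimality for active learning on Gaussian random fields. *NIPS*, 2013.

Mahalanabis, S. and Štefankovič, D. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

Manurangsi, P. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems. *SODA*, 2020.

Mussmann, S. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

Nemhauser, G., Wolsey, L., and Fisher, M. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

Wang, R., Zhou, X., Li, W., and Zhang, Z. Maximizing the smallest eigenvalue of grounded Laplacian matrix. arXiv:2110.12576, 2021.

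Wolfe, P. Finding the nearest point in a polytope. *Mathematical Programming*, 11, 1976.

Zhang, T. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Information Theory*, 57, 2011.

Zhu, X., Ghahramani, Z., and Lafferty, J. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## Appendix

## A Proofs

We use the following known facts; see the appendix of Ma (n.d.) and Atamtürk & Gómez (2018).

**Proposition 9.** *Let $L$ be Stieltjes.*

1. *Every $C_S$ and every $h_{S,s}$ is entrywise nonnegative.*
2. *Any subset of the variables, rescaled by positive numbers, has a Stieltjes precision matrix.*
3. *The gain $R_W(S)-R_W(S\cup\{v\})$ is nonincreasing in $S$.*

*Proof.* Stieltjes matrices have nonnegative inverses. With $U=\boldsymbol v-S$, the regression matrix $-L_U^{-1}L_{US}$ is thus nonnegative, and $L_S-L_{SU}L_U^{-1}L_{US}$ has nonpositive off-diagonal entries. For $v\notin S$ the gain is $\|Q_Sy_v\|^2\,h^\top Wh$ with $h=h_{S\cup\{v\},v}$. The first factor is nonincreasing in $S$. So is each entry of $h$, by the tower property and part 1. □

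We write $|\cdot|$ for the Euclidean norm. For random vectors, $\langle Z,Z'\rangle=\mathbb E[Z\cdot Z']$. With $Y=W^{1/2}y$ we have $R_W(S)=\|Q_SY\|^2$. The coefficient vectors $W^{1/2}h_{S,s}$ of $P_SY$ have nonnegative pairwise inner products. The set $O=\{o_1,\dots,o_k\}$ is always an optimal query set.

### A.1 Types and Representatives

*Proof of Lemma 4.* Put $p_i=\Pi u_i$. At most one $p_i$ has norm at most $\theta/2$. Sort the others by norm into the shells $(j\theta/2,(j+1)\theta/2]$, $1\le j<2/\theta$. It suffices to show that a shell holds at most $12m/\theta^2$ points.

Take $p_i,p_j$ in one shell, with norms $a,b$ and angle $\phi$. Then $|a-b|\le\theta/2$ and $b\le2a$. From $\theta^2<(a-b)^2+2ab(1-\cos\phi)$ we get $a^2(1-\cos\phi)>3\theta^2/16$. The squared distance from $p_i$ to the ray through $p_j$ is $a^2\sin^2\phi\ge a^2(1-\cos\phi)$ if $\cos\phi\ge0$, and is $a^2>\theta^2/4$ otherwise. Hence
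$$\|p_i-\lambda p_j\|^2\ge\theta^2/6\quad\text{for all }\lambda\ge0.\tag{A.1}$$

Let $K$ be the precision matrix of the $u_i$ in this shell. Put $\psi=K^{-1}\mathbf 1>0$, $f_i=p_i/\psi_i$, and $c_{ij}=-\psi_i\psi_jK_{ij}\ge0$ for $i\neq j$. Then $\psi_i^2K_{ii}=\psi_i+\sum_{j\ne i}c_{ij}$. By (A.1) and $\|p_i\|>\theta/2$,
$$\sum_{i,j}K_{ij}\langle p_i,p_j\rangle=\frac12\sum_i\sum_{j\ne i}c_{ij}\|f_i-f_j\|^2+\sum_i\psi_i\|f_i\|^2\ \ge\ \frac{\theta^2}{12}\sum_iK_{ii}.$$
The left side is $\operatorname{tr}(\Pi\Pi')\le m$, where $\Pi'$ projects onto the span of these $u_i$. Each $K_{ii}$ is the reciprocal of a conditional variance, so $K_{ii}\ge1$. □

*Proof of Lemma 5.* Start with one node of $E$ in $E'$. Let $w$ be the point of least norm in the convex hull of $\{\xi_x:x\in E'\}$. If $\|w\|>\eta$ and some $o\in E$ has $\langle\xi_o,w\rangle<(1-\eta)\|w\|^2$, add $o$ and repeat. Otherwise stop.

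For $w\ne0$,
$$\|w\|^{-2}=\max_{\lambda\ge0}\Big(2\sum_{x\in E'}\lambda_x-\Big\|\sum_{x\in E'}\lambda_x\xi_x\Big\|^2\Big),$$
and the maximizer has $\sum_x\lambda_x\xi_x=w/\|w\|^2$. Giving the new node weight $\eta$ raises the objective by at least $2\eta^2-\eta^2=\eta^2$. The maximum starts at 1 or more, and we stop once it reaches $\eta^{-2}$. So there are at most $\eta^{-4}$ additions.

If some $\xi_x=0$ then $w=0$. Otherwise the inverse Gram matrix of the $\xi_x$ is Stieltjes, and the optimality conditions form a linear complementarity problem with that matrix. Such a problem is solved with at most $|E'|$ linear systems (Chandrasekaran, 1970).

Now fix $o\in E$ and $z$, and let $\mu=\min_{x\in E'}\langle\xi_x,z\rangle$. By Proposition 9, every $\langle\xi_v,z\rangle$ lies in $[0,\|z\|]$. If $\|w\|\le\eta$, then $\mu\le\langle w,z\rangle\le\eta\|z\|$ and we are done.

Otherwise let $A$ be the set of nodes with positive weight in $w$. Optimality gives $\langle\xi_a,w\rangle=\|w\|^2$ for $a\in A$. Regressing $y_o$ on $T\cup A$ and applying $Q_T$ gives
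$$\xi_o=\sum_{a\in A}\alpha_a\xi_a+c\,Q_{T\cup A}y_o,\qquad\alpha_a\ge0,\quad c>0.$$
The last term is orthogonal to $w$, so the stopping rule gives $\sum_a\alpha_a\ge1-\eta$. The last term also has nonnegative inner product with $z$, because $C_{T\cup A}\ge0$. Thus $\langle\xi_o,z\rangle\ge(1-\eta)\mu\ge\mu-\eta\|z\|$. □

**Lemma 10** (Exchange). *In the setting of Lemma 5, let $o_j\in E_j$ for $j\le k$, where $\|\xi_v\|^2$ varies by at most $\eta$ on each $E_j$. Let $\nu_1,\dots,\nu_k$ be vectors with $\nu_j\cdot\nu_l\ge0$ and $\sum_j|\nu_j|\le\Lambda$. Then there are $x_j\in E_j'$, not necessarily distinct, with*
$$\Big\|\sum_j\nu_j\xi_{x_j}\Big\|^2\le\Big\|\sum_j\nu_j\xi_{o_j}\Big\|^2+2\eta\Lambda^2.$$

*Proof.* Replace the nodes one at a time. At step $j$, let $v_l$ be the node currently in position $l$, and apply Lemma 5 to $z=\sum_{l\ne j}(\nu_j\cdot\nu_l)\xi_{v_l}$. Since $\|z\|\le|\nu_j|(\Lambda-|\nu_j|)$, the squared norm rises by at most $\eta|\nu_j|^2+2\eta\|z\|\le2\eta|\nu_j|\Lambda$. Sum over $j$. □

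*Proof of Theorem 2.* Take $T=\emptyset$, $\xi_v=y_v/\|y_v\|$ and $\eta=\varepsilon/(4k)$. Let $g_v=\langle\mathbf 1^\top y,\xi_v\rangle\ge0$ and $g=\max_vg_v$. Group the nodes by placing $g_v$ in intervals of length $\eta g$, and keep the representatives of each group. This keeps $O(\eta^{-5})$ nodes.

Let $\Delta=R_\Delta(O)$, so that $g^2\le\Delta$. Write $P_O(\mathbf 1^\top y)=\sum_j\nu_j\xi_{o_j}$ with scalars $\nu_j\ge0$. Covariances are nonnegative, so $\sum_j\nu_j^2\le\Delta$ and $\sum_j\nu_j\le\Lambda:=\sqrt{k\Delta}$. Every $X=\{x_1,\dots,x_k\}$ satisfies
$$R_\Delta(X)\ge2\sum_j\nu_jg_{x_j}-\Big\|\sum_j\nu_j\xi_{x_j}\Big\|^2,$$
with equality when $x_j=o_j$. The nodes from Lemma 10 lower the right side by at most $2\eta g\Lambda+2\eta\Lambda^2\le4k\eta\Delta=\varepsilon\Delta$. □

### A.2 The Core

The next two lemmas apply to any risk (2.2), including a single $W$. Fix a set $T$ of $m$ nodes and let $K$ be the precision matrix of $y_T$. Write $P_TY=\sum_{t\in T}\mu_ty_t$, where $\mu_t=W^{1/2}h_{T,t}$. Define
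$$d_t=\max_W|\mu_t|^2,\qquad f_W(X)=\|Q_XP_TY\|,\qquad f(X)=\max_Wf_W(X).$$
All terms of $f_W(X)^2=\sum_{s,t}(\mu_s\cdot\mu_t)(C_X)_{st}$ are nonnegative. Therefore
$$\sum_{t\in T}d_t\|Q_Xy_t\|^2\le\kappa f(X)^2,\tag{A.2}$$
where $\kappa=1$ for a single $W$ and $\kappa=m$ in general.

**Lemma 11** (Deletion). *If $m>k$ and $r\ge\max\{R(T),R_*\}$, some $t\in T$ satisfies*
$$R(T-\{t\})\le R(T)+\frac{4\kappa m r}{(m-k)^2}.$$

*Proof.* Deleting $t$ raises $R_W$ by $|\mu_t|^2/K_{tt}\le d_t/K_{tt}$, so we may assume that every $d_t>0$. We have $f_W(O)\le\|Q_OY\|+\|Q_TY\|\le2\sqrt r$.

Let $G$ be the Gram matrix of the variables $\sqrt{d_t}\,y_t$. Splitting them by $P_O+Q_O$ writes $G$ as a matrix of rank at most $k$ plus a positive semidefinite matrix. By (A.2), the latter has trace at most $4\kappa r$. So the $m-k$ smallest eigenvalues of $G$ sum to at most $4\kappa r$. By Cauchy–Schwarz,
$$\sum_tK_{tt}/d_t=\operatorname{tr}G^{-1}\ge(m-k)^2/(4\kappa r).$$
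Take the largest term. □

Now suppose that $R(T)\le1$ and $R_*\le1$. Let $D$ be diagonal with entries $d_t$ on $T$ and zero elsewhere, and use the notation (3.1).

The fields with precisions $L$ and $L+D$ have the same conditional law given $y_T$. So $P_T$ is an orthogonal projection for both norms, and the norms agree on the range of $Q_T$. In particular $\|\xi_v\|\le1$. Also $\|\cdot\|_D\le\|\cdot\|$, and $y_T$ has precision $K+D$ in the second field.

For each $W$, define $\nu_j$ and $e_W(T)$ by
$$P_OY=\sum_j\nu_ju_{o_j},\qquad e_W(T)=\langle Q_TY,P_OY\rangle.$$
Put $\Lambda=\sqrt k\,(m+2)$ and $\eta=\tau/\Lambda^2$, where $\tau\le1/100$.

**Lemma 12** (Comparison).

1. *For each $W$, $\sum_j|\nu_j|\le\Lambda$ and $\sum_j|\nu_j|^2\|\xi_{o_j}\|^2\le4$.*
2. *If no single node lowers $R_W(T)$ by more than $\tau^2/k$, then $e_W(T)\le2\tau$.*
3. *Suppose that $X=\{x_1,\dots,x_k\}$ satisfies $\|p_{x_j}-p_{o_j}\|_D\le\eta$ for all $j$, and*
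$$\Big\|\sum_j\nu_j\xi_{x_j}\Big\|^2\le\Big\|\sum_j\nu_j\xi_{o_j}\Big\|^2+2\tau\quad\text{for all }W.\tag{A.3}$$
*Then $R_W(X)\le R_W(O)+2e_W(T)+15\tau$ for all $W$.*

*Proof.* **Part 1.** Since $D^{1/2}(K+D)^{-1}D^{1/2}\preceq I$, we have $|\mu_t|\,\|y_t\|_D\le1$, and so $\|P_TY\|_D\le m$. From $P_OY=P_TY+Q_TY-Q_OY$ we get
$$\|P_OY\|_D\le m+2,\qquad\|Q_TP_OY\|\le2.$$
Expand both squared norms and drop the cross terms. They are nonnegative by Proposition 9, applied to $L+D$ and to $L$. This gives $\sum_j|\nu_j|^2\le(m+2)^2$ and the second claim. Cauchy–Schwarz gives the first.

**Part 2.** The hypothesis says that $|\mathbb E[\xi_v\,Q_TY]|\le\tau\|\xi_v\|/\sqrt k$ for every $v$. By part 1,
$$e_W(T)=\sum_j\nu_j\cdot\mathbb E[\xi_{o_j}Q_TY]\le\frac{\tau}{\sqrt k}\sum_j|\nu_j|\,\|\xi_{o_j}\|\le2\tau.$$

**Part 3.** Put $a_W=\|P_TY-P_OY\|=\|Q_OY-Q_TY\|\le2$. Expanding $Q_OY=Q_TY+(P_TY-P_OY)$ gives
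$$R_W(O)=R_W(T)+a_W^2-2e_W(T).\tag{A.4}$$
Next, $P_XP_Ty=Fy$ for a nonnegative matrix $F$, so $\langle Q_TY,P_XP_TY\rangle=\operatorname{tr}(WFC_T)\ge0$. Hence
$$R_W(X)\le\|Y-P_XP_TY\|^2=\|Q_TY+Q_XP_TY\|^2\le R_W(T)+f_W(X)^2.\tag{A.5}$$
It remains to show that $f_W(X)^2\le a_W^2+15\tau$. Abbreviate $f=f(X)$.

We claim that every $z=c^\top y_T$ satisfies
$$\|Q_Xz\|\le m(1+f)\|z\|_D.\tag{A.6}$$
Let $g=(K+D)^{-1}c$. Then $z=(Kg)^\top y_T+(Dg)^\top y_T$ and $\|z\|_D^2=g^\top Kg+g^\top Dg$. The first summand of $z$ has norm $(g^\top Kg)^{1/2}$. By Cauchy–Schwarz and (A.2), the image of the second under $Q_X$ has norm at most $(g^\top Dg)^{1/2}\sqrt\kappa\,f$. This proves (A.6).

Now decompose
$$P_TY=\Big[P_TY-\sum_j\nu_jp_{o_j}-\sum_j\nu_j\xi_{x_j}\Big]+\sum_j\nu_ju_{x_j}+\sum_j\nu_j(p_{o_j}-p_{x_j}).$$
The ranges of $P_T$ and $Q_T$ are orthogonal, so by (A.3) the bracket has norm at most $b_W:=(a_W^2+2\tau)^{1/2}\le2.01$. The middle sum is annihilated by $Q_X$. Applying (A.6) to the last sum gives
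$$f_W(X)\le b_W+\Lambda m\eta(1+f)\le b_W+\tau(1+f).$$
Maximizing over $W$ shows that $f\le2.05$. Hence $f_W(X)\le b_W+3.05\tau$, and $f_W(X)^2\le b_W^2+13\tau=a_W^2+15\tau$. Combine this with (A.4) and (A.5). □

### A.3 The Shortlist

*Proof of Theorem 1.* We first show that each round of step 1 preserves $R(T)\le2R_*$. This holds initially, since $R(\boldsymbol v)=0$. For $m\ge20k$ we have $4m/(m-k)^2\le a:=2/(9k)$. By Lemma 11, the risk after two deletions is at most $2(1+a)^2R_*$.

For any set $S$, diminishing returns gives a node of $O$ with gain at least $(R(S)-R_*)/k$. After the addition, the excess over $R_*$ is therefore at most
$$(1-1/k)(1+4a+2a^2)R_*\le R_*,$$
because $4a+2a^2\le80/(81k)$. Thus $R(T_0)\le2R_*$.

Step 2 makes at most $19k$ deletions, so Lemma 11 gives
$$R_*\le R(S_0)\le2(81k)^{19k}R_*.$$
If $R_*=0$, the algorithm returns an optimal set. Otherwise one value of $r$ in step 4 satisfies $2R_*\le r<4R_*$. Rescale $W$ so that this value is 1. Then $1/4<R_*\le1/2$ and $R(T)\le R(T_0)\le1$.

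By step 3 and Lemma 12(2), $e_W(T)\le2\tau$. Apply Lemma 10 to the cells containing the $o_j$, with the bound $\Lambda$ from Lemma 12(1). The resulting representatives satisfy the hypotheses of Lemma 12(3). Hence
$$R(X)\le R_*+19\tau\le(1+\varepsilon)R_*.$$

For the size, step 3 adds at most $k/\tau^2$ nodes. So $m=O(k\varepsilon^{-2})$ and $1/\eta=O(k^3\varepsilon^{-5})$. Lemma 4, applied to the field with precision $L+D$, bounds the number of cells by $O(m\eta^{-4})$. Each cell has $O(\eta^{-4})$ representatives, and there are $O(k^2)$ values of $r$. The total is $O(k^{27}\varepsilon^{-42})$. There are at most $N$ nonempty cells for each $r$, and every step takes $\mathrm{poly}(N)$ time. □

*Proof of Corollary 6.* For $S\subseteq B$, the decomposition $Q_SY=Q_BY+Q_SP_BY$ is orthogonal, and $P_BY=W^{1/2}Hy_B$. This gives the identity. Compute the reduced instance once and try all its subsets of size at most $k$. □

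### A.4 Worst-Case Risks

Lemma 10 serves one weight matrix at a time. To serve all of them we control every pairwise covariance, at the price of branching.

**Lemma 13.** *In the setting of Lemma 5, let $\|\xi_v\|^2$ vary by at most $\eta$ on each of $E_1,\dots,E_k$. In time $2^{\mathrm{poly}(k/\eta)}\mathrm{poly}(N)$ one can list $2^{\mathrm{poly}(k/\eta)}$ tuples from $\prod_jE_j$ such that, for every $(o_j)\in\prod_jE_j$, some listed $(x_j)$ satisfies*
$$\langle\xi_{x_j},\xi_{x_l}\rangle\le\langle\xi_{o_j},\xi_{o_l}\rangle+\eta\quad\text{for all }j,l.$$

*Proof.* The case $j=l$ is automatic. Put $\theta=\eta/3$. We recurse on a node set $U$, initially empty.

Let $\Pi$ project onto $\mathrm{span}\{\xi_u:u\in U\}$, and put $\xi_v'=\xi_v-\Pi\xi_v$. Using a maximal separated set, partition the nodes into at most $(5/\theta)^{|U|}$ parts on which $\Pi\xi_v$ has diameter at most $\theta$. Branch over a choice of part for each $j$. For $j=1,\dots,k$ in turn, pick any $x_j\in E_j$ in the chosen part with $\langle\xi'_{x_j},\xi'_{x_l}\rangle\le\theta$ for all $l<j$. If every pick succeeds, list the tuple. If the $j$-th fails, recurse on $U\cup\{x_1,\dots,x_{j-1}\}$.

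Follow the branch that always chooses the parts containing the $o_j$. On success, for $j\ne l$,
$$\langle\xi_{x_j},\xi_{x_l}\rangle\le\langle\Pi\xi_{o_j},\Pi\xi_{o_l}\rangle+3\theta\le\langle\xi_{o_j},\xi_{o_l}\rangle+\eta,$$
where the second inequality uses $C_{T\cup U}\ge0$.

On failure, $o_j$ was itself ineligible, so $\langle\xi'_{o_j},\xi'_{x_l}\rangle>\theta$ for some $l<j$. Enlarging $U$ then raises $\|\Pi\xi_{o_j}\|^2$ by more than $\theta^2$. Since $\sum_j\|\Pi\xi_{o_j}\|^2\le k$, this branch fails at most $k/\theta^2$ times. We abandon any branch that fails more often. Then $|U|\le k^2/\theta^2$ throughout, which gives the stated bounds. □

*Proof of Theorem 3.* Put $\tau=\varepsilon/100$. Given $S$ with $|S|\le k$ and $R(S)>0$, we show how to find $X$ with $|X|\le k$ and
$$R(X)\le R_*+(\varepsilon/4)R(S).\tag{A.7}$$
Rescale so that $R(S)=1$, and search recursively from $T=S$.

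At each $T$, compute the $d_t$ by calling the oracle on $h_{T,t}h_{T,t}^\top$. Form cells as in Algorithm 1, with the $D$ and $\eta$ of Lemma 12. Apply Lemma 13 to every $k$-tuple of cells. For each listed $X$:

- record $X$ and obtain a $W$ with $R_W(X)=R(X)$;
- enlarge $T$ to $T'$ by adding nodes while one lowers $R_W$ by more than $\tau^2/k$;
- recurse on $T'$, up to depth $\lceil k^2/\tau^2\rceil$.

Return the best recorded set. Each level adds at most $k/\tau^2$ nodes, so the search tree has size $2^{\mathrm{poly}(k/\varepsilon)}$.

At each level, follow the tuple that Lemma 13 provides for $O$. It satisfies (A.3) for every $W$, since $\nu_j\cdot\nu_l\ge0$ and $\eta\Lambda^2=\tau$. Suppose it violates (A.7), so that $R_W(X)>R_W(O)+25\tau$ for the chosen $W$. Lemma 12 then gives $e_W(T)>5\tau$ and $e_W(T')\le2\tau$.

Put $\alpha_j=\max_{W'\in\mathcal W}|W'^{1/2}h_{O,o_j}|$ and
$$\Psi(T)=\sum_j\alpha_j^2\|Q_Ty_{o_j}\|^2.$$
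Lemma 12(1) gives $\Psi(T)\le4k$. The operator $\Pi=Q_T-Q_{T'}$ is an orthogonal projection with $\|\Pi Y\|\le1$. Hence
$$3\tau<\langle\Pi Y,P_OY\rangle\le\sum_j\alpha_j\|\Pi y_{o_j}\|\le\sqrt{k\,(\Psi(T)-\Psi(T'))}.$$
So at most $4k^2/(9\tau^2)$ levels violate (A.7), and the search finds a set satisfying it.

To start, make cheapest deletions from $\boldsymbol v$ until $k$ nodes remain. By Lemma 11 their risk is at most $(5N^2)^NR_*$. Apply (A.7) repeatedly, stopping if the risk is zero. After $i$ rounds the risk is at most
$$\Big(\frac1{1-\varepsilon/4}+(\varepsilon/4)^i(5N^2)^N\Big)R_*,$$
which is at most $(1+\varepsilon)R_*$ for some $i=O(N\log N)$. □

### A.5 Lower Bounds

*Proof of Theorem 8.* Parts 1 and 2 adapt the independent-set reduction of Mahalanabis & Štefankovič (2012). Take a $d$-regular graph with adjacency matrix $A$, and let $L=I-\vartheta A$ with $0<\vartheta<1/d$. This is a regularized Laplacian. For $|S|=k$, put $U=\boldsymbol v-S$ and let $e(U)$ count the edges inside $U$. Expanding $L_U^{-1}=\sum_i\vartheta^iA_U^i$ gives
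$$R_\Sigma(S)=N-k+2\vartheta e(U)+\rho_\Sigma,\qquad R_V(S)=N-k+2\vartheta^2e(U)+\rho_V.$$
The remainders are nonnegative and vanish when $e(U)=0$.

**Part 1.** Take $d=3$ and $\vartheta=1/4$, and try every $k$. When $k$ is the minimum size of a vertex cover, $k\ge N/2$ and $R_*=N-k$. A $(1+\varepsilon)$-approximation then has $e(U)\le8\varepsilon N\le16\varepsilon k$. Adding one endpoint of each remaining edge gives a cover of size at most $(1+16\varepsilon)k$. Vertex cover is APX-hard on cubic graphs (Alimonti & Kann, 2000).

**Part 2.** Take $\vartheta=N^{-5}$. Then $\rho_\Sigma\le2N(\vartheta d)^2\le\vartheta$ and $\rho_V\le2N(\vartheta d)^3\le\vartheta^2$, and all risks are at most $2N$. Since $e(U)=dN/2-dk+e(S)$, an approximation with $\varepsilon=\vartheta^2/(3N)$ returns an independent $k$-set whenever one exists. Under the Exponential Time Hypothesis this cannot be done in time $f(k)N^{o(k)}$, even on regular graphs (Cygan et al., 2015, Chapters 13–14).

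**Part 3.** It is W[1]-hard to decide whether $k$ closed neighborhoods partition the vertices of a graph (Perfect Code; Downey & Fellows, 1995). Take independent standard Gaussians $\zeta_u$ for the vertices, and $\omega_j,\omega'_j$ for $j\le k$. The $N$ nodes of our instance are these variables together with
$$\pm\Big(\omega_j+\omega_j'+\sum_{u=v\text{ or }u\sim v}\zeta_u\Big)\quad\text{for all }j,v.$$
The sum of all nodes is $Z=\sum_j(\omega_j+\omega_j')+\sum_u\zeta_u$. To span $Z$ with $k$ nodes, one must use exactly one composite node for each $j$, and its coefficient is forced. This is possible exactly when the required partition exists.

Add independent noise of variance $N^{-k-3}$ to every node, which makes the prior nonsingular. If the partition exists, then $R_*\le4N^{-k-2}$. Otherwise every risk is at least the squared distance from $Z$ to the span of $k$ noiseless nodes. This is a ratio of positive integer Gram determinants, and so is at least $N^{-k}$ by Hadamard's inequality. The gap $N^2/4$ exceeds any constant. □
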